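\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dz}{\mathrm{dz}}
\begin{document}

\title{Transient Safety of Stable Monotone Voltage Control Is PSPACE-Complete on Linearized Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone local policies with a deadband stabilize every linearized radial feeder. We ask whether this guarantee can be extended to an efficient test of the transient, and prove lower bounds for the stacked ReLU policies used in stability constrained reinforcement learning. On an $n$-bus line feeder with one common voltage band, and with reactances and policies given in binary, it is PSPACE-complete to decide whether an initial violation of at most $2^{-n/4}$ stays that small or grows to a quarter of the band's width. The peak violation, the recovery time and the discounted cost are PSPACE-hard to approximate within a factor $2^{n/10}$. These instances have widely spread reactances. When the spread is polynomial, one trajectory can be computed to inverse-polynomial relative accuracy in polynomial time. Yet even with identical lines and polynomially bounded slopes, it is coNP-complete to verify, to tolerance $1/n$, that a bus stays in its band for a whole box of initial conditions.
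\end{abstract}

\section{Introduction}

An operator who installs a learned voltage controller needs to know that voltages will return to the permitted band. The operator also needs to know what happens on the way: how far the voltages stray, and for how long.

Shi, Qu, Low, Anandkumar and Wierman~\cite{shi} settled the first point for the linearized branch flow model. If every bus runs a monotone policy that vanishes on its band, one explicit Lyapunov function proves convergence. The condition can be read off the weights of a stacked ReLU network, so it can be enforced during reinforcement learning (RL). The transient is left to training and is assessed by simulation.

There are good reasons to hope for a transient certificate as well. The network is a tree, each policy is a monotone function of one variable, and any two trajectories move no further apart in a fixed quadratic norm. This leads to our question: \emph{Does the structure that certifies stability also make the transient efficiently certifiable?}

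\textbf{Contributions.} We show that it does not, in the model of~\cite{shi} and under standard complexity assumptions. A line feeder with unrestricted reactances and monotone policies can evaluate any quantified Boolean formula while it converges, and can turn the answer into a large violation (Theorem~\ref{thm:pspace}). The recovery time and the training objective of~\cite{shi} are therefore PSPACE-hard to approximate even within an exponential factor. The construction encodes words in the successive \emph{rates of change} of a voltage, on which monotone buses can perform arbitrary substitutions.

We also determine what remains on well-scaled feeders. There a single scenario can be approximated efficiently, however steep or flat the policy is (Theorem~\ref{thm:alg}). Safety over a box of scenarios is still coNP-complete, with identical lines and tolerance $1/n$ (Theorem~\ref{thm:conp}). So any efficiently checkable family of short safety certificates must miss some safe policies, unless $\mathrm{NP}=\mathrm{coNP}$ (Corollary~\ref{cor}).

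\textbf{Related Work.} Two lines of research are closest.

\textit{Guarantees for Voltage Control.} Stability constrained learning has been developed for sampled and three-phase systems~\cite{cui,feng}, steady-state objectives~\cite{bridge} and controllers that communicate~\cite{comm}. Recent papers give sufficient safety certificates for droop control on radial networks~\cite{pc,pbc}. We know of no earlier complexity lower bound for the transients of the policies in~\cite{shi}.

\textit{Hardness of Verification.} Verifying a deep ReLU network is coNP-complete~\cite{katz}, and closing a discrete-time loop around one makes reachability undecidable~\cite{sz}. PSPACE-hardness is known for limit cycles of general vector fields~\cite{pv} and for online gradient descent~\cite{crw}. These reductions use unrestricted networks or vector fields, or a loss that changes at every step. Our system is autonomous, nonexpansive and globally convergent, and in Theorem~\ref{thm:pspace} its graph is a path.

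We borrow several ideas. Evaluating a formula on an exponentially long word is familiar from model checking~\cite{ms}. Our comparison estimate follows the classical one for hysteresis operators~\cite{kp}. Our amplifier imitates the Marx generator, which charges capacitors in parallel and stacks them in series. Theorem~\ref{thm:alg} adapts the error analysis of~\cite{nsv}.

\section{Preliminaries}

We recall the model, define the transient quantities, and restate the known stability guarantee.

\subsection{Branch Flow Model}

A radial feeder has a substation and buses $1,\dots,n$. It is a \emph{line feeder} if it is a path starting at the substation. As in~\cite{shi}, $\bv=X\mathbf q+\bv^{env}$ with $\bv^{env}$ constant. The entry $X_{ij}$ is twice the reactance shared by the paths from the substation to $i$ and $j$. The matrix $L=X^{-1}$ is the reduced Laplacian with weights $1/(2x_{ij})$, where $x_{ij}>0$ are the line reactances. We write $\|\bw\|_L^2=\bw^\top L\bw$.

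Bus $i$ applies $\dot q_i=u_i=-f_i(v_i)$, so
\begin{equation}\label{eq:loop}
\dot\bv=-Xf(\bv).
\end{equation}
All buses have the same band, normalized to $[-1,1]$. Any $\bv(0)$ arises from some $\bv^{env}$.

\subsection{Transient Verification Problem Formulation}

\begin{definition}[Admissible policy]
A policy is admissible if each $f_i$ is continuous, piecewise linear with finitely many pieces, zero on $[-1,1]$, and strictly increasing on each side of that interval.
\end{definition}

These are the strictly monotone stacked ReLU policies of~\cite{shi}. An input lists the reactances, breakpoints, slopes and initial voltages as binary rationals.

Let $d(\bv)$ be the Euclidean distance from $\bv$ to $S_v=[-1,1]^n$. The peak violation, recovery time and cost are
\begin{align*}
P&=\sup_{t\ge0}d(\bv(t)),\\
T_{\rm rec}&=\inf\{t\ge0: d(\bv(s))\le d(\bv(0))/10\ \ \forall s\ge t\},\\
J&=\int_0^\infty\gamma^t\big(\eta_1d(\bv)^2+\eta_2\|\mathbf u\|^2\big)\,dt .
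\end{align*}
Here $J$ is the objective of~\cite{shi}, with $\eta_1,\eta_2>0$ and $\gamma\in(0,1)$ fixed. Our decision problems are promise problems: one of two stated alternatives is assumed to hold.

\subsection{Existing Work: Stability of Monotone Policies}

The stability theorem of~\cite{shi} assumes differentiability, so we record the standard argument for piecewise linear policies. Let $G(\bv)=\sum_i\int_0^{v_i}f_i$. This function is convex, and $G\ge m_0d^2/2$, where $m_0$ is the least nonzero slope of the policy.

\begin{proposition}\label{prop}
Under an admissible policy, the $L$-distance between two trajectories never increases. Moreover $G(\bv(t))\le\|\bv(0)-\bv^*\|_L^2/(2t)$ for every $\bv^*\in S_v$. Hence $d(\bv(t))\to0$.
\end{proposition}
\begin{proof}
The first claim is monotonicity of $f$. By convexity, $\frac{d}{dt}\frac12\|\bv-\bv^*\|_L^2\le-G(\bv)$. Integrate this and use $\dot G=-f^\top Xf\le0$.
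\end{proof}

\section{Main Results}

We first state the lower bounds and explain their mechanism, and then give the algorithm. The proofs are in the appendices.

\subsection{Key Idea: Monotone Buses Rewrite Words}

\begin{theorem}\label{thm:pspace}
From a quantified Boolean formula $\Phi$ one can compute in polynomial time a line feeder with $n\ge8$ buses, an admissible policy, and $\bv(0)$ with $0<d(\bv(0))\le2^{-n/4}$, such that:
\begin{itemize}
\item if $\Phi$ is false, then $P\le2^{-n/4}$, $T_{\rm rec}\le2^{-n/4}$ and $J\le2^{-n/2}(\eta_1+\eta_2)/\ln(1/\gamma)$;
\item if $\Phi$ is true, then $P\ge1/2$, $T_{\rm rec}\ge2$ and $J\ge\eta_1\gamma^2/4$.
\end{itemize}
Distinguishing $P\le2^{-n/4}$ from $P\ge1/2$ is PSPACE-complete. Each of $P$, $T_{\rm rec}$ and $J$ is PSPACE-hard to approximate within a factor $2^{n/10}$.
\end{theorem}

To see the mechanism, let the reactances grow rapidly along the line. Each bus then follows its upstream neighbor and barely acts back on it. In the limit, \eqref{eq:loop} becomes
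\begin{equation}\label{eq:stage}
\dot z_{k-1}-\dot z_k\in F_k(z_k),
\end{equation}
where $z_k$ is the voltage and $F_k$ is the rescaled policy.

Take $F_k$ to be a staircase with very short treads. When the upstream slope changes to $b$, the state runs to the place where the staircase has height $b$. It crosses a tread of height $c$ with slope $b-c$. One input slope thus becomes a list of output slopes, which the next bus reads in turn. Three buses can replace every letter of a message by any prescribed word. A tread of height zero remembers one bit. These operations suffice to list all assignments of $\Phi$ and evaluate its quantifiers. The answer is one tiny pulse or none, and the remaining buses amplify it.

The reactances and slopes in Theorem~\ref{thm:pspace} have polynomially many bits but a huge range. The next result needs no such range.

\begin{theorem}\label{thm:conp}
Given a radial feeder with $n$ buses and identical lines, an admissible policy, a box $\mathcal B\subseteq[-2,2]^n$ and a bus $j$, it is coNP-complete to distinguish:
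\begin{itemize}
\item \emph{safe:} $|v_j(t)|\le1$ for all $\bv(0)\in\mathcal B$ and $t\ge0$;
\item \emph{unsafe:} $|v_j(t)|\ge1+1/n$ for some $\bv(0)\in\mathcal B$ and $t\ge0$.
\end{itemize}
Some sides of the box may be single points. Hardness holds with $2x_{ij}=1$ and all nonzero slopes in $[n^{-2},n]$.
\end{theorem}

Call a certificate scheme \emph{efficient} if its certificates have polynomial length and can be checked in polynomial time. Examples are Lyapunov or barrier functions supplied with rational sum-of-squares proofs of polynomial size.

\begin{corollary}\label{cor}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, no efficient scheme certifies every line-feeder instance with $P\le2^{-n/4}$ and none with $P\ge1/2$. Unless $\mathrm{NP}=\mathrm{coNP}$, no efficient scheme certifies all safe and no unsafe instances of Theorem~\ref{thm:conp}.
\end{corollary}

Indeed, such a scheme would put a PSPACE-hard or a coNP-hard problem in NP.

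\subsection{Algorithm Design}

For one scenario we use the implicit Euler method and double the step at regular intervals. The number of steps then depends only logarithmically on the policy's slopes.

\begin{theorem}\label{thm:alg}
Let $\kappa$ be the ratio of the largest to the smallest reactance of a radial feeder. Given an admissible policy, $\bv(0)$ and $\epsilon\in(0,1)$, one can list the vertices of a piecewise linear, eventually constant path $\bw$ with
\[
\sup_{t\ge0}\|\bv(t)-\bw(t)\|\le\epsilon\,d(\bv(0)).
\]
The time is polynomial in the input length, $\kappa$ and $1/\epsilon$. The workspace is polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}

Thus Theorem~\ref{thm:pspace} cannot hold with polynomial $\kappa$ unless $\mathrm P=\mathrm{PSPACE}$. Likewise, the box in Theorem~\ref{thm:conp} cannot be replaced by one point unless $\mathrm P=\mathrm{NP}$.

\section{Case Study}

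We work two small pieces of the construction by hand, in the limit model~\eqref{eq:stage}.

\textbf{Doubling a Message.} Table~\ref{tab} follows one ramp through three buses. Reversing the sign between buses only means that the later staircases are reflected. The output is two pulses, and $m$ such groups produce $2^m$ pulses.

\begin{table}[h]
\centering
\caption{Successive slopes, with redundant zeros omitted.}\label{tab}
\begin{tabular}{ll}
\toprule
Tread heights & Output slopes\\
\midrule
(input) & $9,0$\\
$1,5,8$ & $8,4,1,0,-8,-5,-1,0$\\
$3,6$ & $5,2,0,-2,0,-2,0$\\
(reverse sign) & $-5,-2,0,2,0,2,0$\\
$1$ & $1,0,-1,0,1,0,-1,0$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Doubling a Displacement.} Suppose three consecutive buses all exceed the upper limit by $\delta$. Let the third react first, then the second, then the first. Each correction is passed downstream, so the voltages relative to the limit evolve as
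\begin{equation}\label{eq:marx}
(\delta,\delta,\delta)\to(\delta,\delta,0)\to(\delta,0,-\delta)\to(0,-\delta,-2\delta).
\end{equation}
A later bus that began at its lower limit now has violation $2\delta$.

\section{Conclusion}

On linearized feeders, monotonicity makes stability automatic but leaves the transient hard to verify. Our bounds are worst-case statements over admissible policies, and do not say that training typically produces hard ones. They show that an efficient transient guarantee must be conservative or must restrict the policies or feeders further, under the assumptions of Corollary~\ref{cor}. Whether the hardness persists for linear deadband policies is left open.

\section*{Appendix-A: Cascades and Their Realization}

A \emph{staircase} is a plane curve along which both coordinates are nondecreasing. It consists of finitely many horizontal pieces (\emph{treads}) and vertical pieces (\emph{risers}), of which the first and last are rays. We treat it as a set-valued map $F$. It is \emph{banded} if its tread of height zero is $[-1,1]$. When we describe only one side of a banded staircase, the other side is a vertical ray. We write $\dz(x)$ for the signed distance of $x$ from the zero tread.

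A \emph{cascade} has $p\ge0$ sources and $K\ge1$ stages. Each element has a staircase and an initial state. The source states $\zeta_i$ obey $-\dot\zeta_i\in F_i(\zeta_i)$. The stage states obey \eqref{eq:stage}, with $z_0=\sum_i\zeta_i$. A \emph{motion} is a continuous piecewise linear solution, with the inclusions required at all but finitely many times. We only exhibit motions, and never need uniqueness.

While the input of a stage has slope $b$, the following rule gives a motion.

\smallskip
\noindent\textbf{Rule R.} The state rests if $b\in F(z)$. Otherwise it runs along the treads toward height $b$, with slope $b-c$ on a tread of height $c$.
\smallskip

Define the \emph{effort} $y$ of an element by $y(0)=0$, with $\dot y=-\dot\zeta_i$ for a source and $\dot y=\dot z_{k-1}-\dot z_k$ for a stage. Then
\begin{equation}\label{eq:ideal}
z_k=z_k(0)-\sum_{\text{sources }i}y_i-\sum_{\text{stages }j\le k}y_j .
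\end{equation}
A motion with \emph{defect} $\omega$ satisfies a weaker condition: for each element, with state $z$, there is $\phi(t)\in F(z(t))$ such that $\int|\dot y-\phi|\,dt\le\omega$.

\begin{lemma}[Realization]\label{lem:real}
Consider a banded cascade with $n=p+K$ elements and a motion with defect $\omega$. Suppose that all states rest in the band after time $T$, that $|\dot y|,|\phi|,|\dz(z)|\le M$ for every element, and that source $i$ stays at or beyond one limit $s_i\in\{\pm1\}$.

Let $0<\mu\le2^{-K-1}/n$. Form a line of $K$ buses with $X_{kk}=\mu^{1-k}$. For each source, attach to bus $1$ a leaf with $X_{ii}=1/\mu$. Put $\tilde z_k=v_k$ and $\tilde\zeta_i=s_i+\mu(v_i-s_i)$, and give these the initial values of the cascade. There is an admissible policy, computed from the staircases, the $s_i$ and $\mu$ alone, under which they stay for all time within
\[
\mathcal E=2^{K+2}n\big(\omega+2nM(1+T)\mu\big)
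\]
of $z_k$ and $\zeta_i$.
\end{lemma}

\begin{proof}
Shorten the zero tread of each source to length $2\mu$ at its unused end. This leaves the motion unchanged and makes that tread correspond to $|v_i|\le1$. Let $\tilde F$ be the image of a staircase $F$ under
\[
(x,\phi)\mapsto(x+\mu\phi,\ \phi+\mu\,\dz(x)).
\]
It is the graph of a continuous function that vanishes on the zero tread and has slopes $\mu$ or $1/\mu$ elsewhere. So the policies $f_k=\tilde F_k/X_{kk}$ and $f_i(v)=\tilde F_i(s_i+\mu(v-s_i))$ are admissible.

Put $\tilde y_k=X_{kk}(q_k(0)-q_k)$ for stages and $\tilde y_i=q_i(0)-q_i$ for sources. Every element then satisfies $\dot{\tilde y}=\tilde F(\tilde z)$. The power flow equation gives
\begin{align*}
\tilde z_k&=z_k(0)-\sum_i\tilde y_i-\sum_{j\le k}\tilde y_j-\sum_{j>k}\mu^{j-k}\tilde y_j,\\
\tilde\zeta_i&=\zeta_i(0)-\tilde y_i-\mu\sum_{i'\ne i}\tilde y_{i'}-\sum_j\mu^j\tilde y_j ,
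\end{align*}
where $i,i'$ run over sources and $j$ over stages. These differ from \eqref{eq:ideal} and from $\zeta_i=\zeta_i(0)-y_i$ only by terms with coefficients at most $\mu$.

Fix a finite time interval starting at $0$, and one element. Write its states as $z=a-y$ and $\tilde z=\tilde a-\tilde y$, and let $D=\sup|a-\tilde a|$. Whenever $\tilde y-y>D+\mu M$, we have $\tilde z<z+\mu\phi$, and so
\[
\dot{\tilde y}\le\tilde F(z+\mu\phi)=\phi+\mu\,\dz(z).
\]
At such times $\tilde y-y$ can grow by at most $\omega+\mu MT$ in total. With the symmetric argument,
\begin{equation}\label{eq:play}
\sup|\tilde y-y|\le D+\omega+\mu M(1+T).
\end{equation}

Let $S_k$ be the sum of the left side over the sources and the first $k$ stages. The terms with small coefficients contribute at most $\mu(nMT+S_K)$ to $D$. Put
\[
r=\omega+2nM(1+T)\mu+\mu S_K .
\]
Then \eqref{eq:play} gives $S_0\le pr$ and $S_k\le2S_{k-1}+r$, so $S_K\le2^Knr$. Hence $\mu S_K\le r/2$ and $r\le2(\omega+2nM(1+T)\mu)$. Each state error is at most $S_K+r\le\mathcal E$, whatever the interval.
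\end{proof}

The next lemma lets us design with staircases that are not banded.

\begin{lemma}[Common band]\label{lem:band}
Take $K$ consecutive stages whose staircases begin and end with vertical rays. Consider a motion $z_1,\dots,z_K$ with input $z_0$, all constant after time $T$, that leaves $z_K$ on its leftmost riser. Suppose all slopes and tread heights are at most $B/2$ in absolute value, and each staircase has total width at most $BT$.

Then there are $2K$ banded stages with a motion, for the same input, whose last state differs from $z_K$ by a constant. Their states stay within $2K^2BT$ of the band and rest in it after time $(2K+3)T$. Their staircases and initial states depend only on the old ones, $B$ and $T$.
\end{lemma}

\begin{proof}
Replace stage $k$ by two stages with states $b_k$ and $w_k$. The first has a tread of height $-kB$ on $(-\infty,-1]$, and
\[
b_k(0)=-1-2k(K-k+1)BT .
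\]
For the second, raise $F_k$ by $kB$ and translate it, together with the initial state, so that its leftmost riser is at $1$. Cut that riser at height zero and attach the tread $[-1,1]$.

Until $b_k$ reaches $-1$, let $\dot b_k=\dot z_{k-1}+kB>0$ and $\dot w_k=\dot z_k$. The effort rate of $w_k$ is $kB+\dot z_{k-1}-\dot z_k\ge0$, which lies on the new staircase. Since $z_{k-1}$ moves by at most $BT/2$, the arrival time $t_k$ is within $T/2$ of $2(K-k+1)T$. Thus $T<t_K<\dots<t_1$. In particular, up to time $t_k$ the input of $b_k$ has slope $\dot z_{k-1}$, so its effort rate is $-kB$ as required.

After $t_k$, let $b_k$ rest at $-1$. Then $w_k$ descends to $1$ at speeds between $B/2$ and $(k+1)B$, which takes time at most $2T$. The stage $b_{k+1}$ is already at $-1$. Its riser there contains $[-(k+1)B,0]$, so it remains at rest. The last state $w_K$ is already at $1$ and does not move.
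\end{proof}

\section*{Appendix-B: Proof of Theorem~\ref{thm:pspace}}

\subsection*{Slope words}

For a finite set $C$ of integers, let $[C]$ be the stage with one tread of width $h$ at each height in $C$, and vertical rays at both ends. It starts on the leftmost riser that contains height $0$.

Suppose the input has a finite sequence of integer slopes, its \emph{slope word}, ending with a $0$ that lasts forever. Suppose these slopes are bounded by $M$ and each lasts at least $\tau\le1$. Take any $h\le\tau/(|C|+1)$. Every crossing has speed at least $1$, so the stage comes to rest during each input slope. By Rule R, the input slope $b$ produces the slopes $b-c$, one for each tread crossed, followed by $0$. The treads crossed are those to the right with $c<b$, or those to the left with $c>b$.

The output slopes are bounded by $M'=M+\max_{c\in C}|c|$ and last at least $h/M'$. The output is constant at most one time unit later than the input.

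Between stages we may multiply the slope word by a nonzero integer. This is only a change of the unit in which later states and heights are measured. A negative unit reflects a staircase through the origin, which gives another staircase.

We will use polynomially many stages, with polynomially bounded heights and multipliers. By the bounds above, all widths and units then have polynomially many bits. They can be chosen without computing the slope words.

A \emph{message} is a word over $\{1,\dots,N\}$, for some $N$. A slope word \emph{carries} a message if its positive entries spell the message and each is immediately followed by $0$. Other negative or zero entries are harmless: a stage with only positive heights is back on its leftmost riser after each $0$, and stays there under nonpositive slopes.

\begin{lemma}[Substitution]\label{lem:sub}
Three stages can replace each letter $j$ of a message by any prescribed word $\psi(j)$, possibly empty. The last stage makes one pulse per output letter, from its leftmost riser across its single tread and back.
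\end{lemma}

\begin{proof}
Add $1$ to each letter of $\psi(j)$, and pad with $1$s to obtain words $a_{j1}\cdots a_{jr}$ of a common length $r\ge1$. Let $H=1+\max a_{ji}$ and $Q=(r+1)H$. Multiply the input by $Q$ and apply the stage with heights
\[
1\quad\text{and}\quad(j-1)Q+iH+a_{ji}\qquad(j\le N,\ i\le r).
\]
The heights with index $j$ lie strictly between $(j-1)Q$ and $jQ$. So the input $jQ,0$ first produces one or more slopes greater than $rH$. It then produces
\[
rH-a_{j1},\ (r-1)H-a_{j2},\ \dots,\ H-a_{jr},
\]
and then only nonpositive slopes.

Next apply $[\{H,2H,\dots,rH\}]$. The first slope takes it to its rightmost riser, with positive output. The $i$th displayed slope takes it back across exactly one tread, with output $-a_{ji},0$. It ends on its leftmost riser.

After multiplication by $-1$, the output carries the padded words. Finally, $[\{1\}]$ ignores the letter $1$ and turns $a,0$ into $a-1,0,-1,0$ for $a\ge2$.
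\end{proof}

\begin{lemma}[Deletion]\label{lem:del}
A bounded number of stages can delete every occurrence of a marker letter $\#$, together with every letter that immediately follows one.
\end{lemma}

\begin{proof}
Rename letters so that $\#=N$. Multiply by $5$ and put $Q=5N$. The stage $[\{1,Q-1\}]$ acts on an ordinary letter $b\in\{5,\dots,Q-5\}$ and on the marker by
\begin{align*}
b,0&\mapsto b-1,\,0,\,-1,\,0,\\
Q,0&\mapsto Q-1,\,1,\,0,\,1-Q,\,-1,\,0 .
\end{align*}
Next apply $[\{-2,2\}]$. It returns to its middle riser after each of these blocks. Its nonzero outputs are, respectively,
\[
(b-3,\,-2)\qquad\text{and}\qquad(Q-3,\,-1,\,3-Q,\,1).
\]

Then apply $[\{0\}]$. It copies a positive slope, followed by $0$, unless the previous nonzero slope was also positive. So the first entry of a block is lost exactly when the preceding block was a marker. Finish with the substitution that sends $5j-3$ to $j$ for $j<N$ and erases all other letters, including $1$ and $Q-3$.
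\end{proof}

\begin{lemma}[Evaluation]\label{lem:eval}
Given $\Phi$, one can compute in polynomial time a sequence of substitutions and deletions, over alphabets of polynomial size, that sends the message $1$ to $1$ if $\Phi$ is true and to the empty message otherwise. The last operation is a substitution.
\end{lemma}

\begin{proof}
We first show how to move a letter $a$ one place to the right, provided it is never last and never follows itself.
\begin{enumerate}
\item Substitute $a\mapsto\#$ and $c\mapsto c\hat c$ for $c\ne a$, then delete. A successor of $a$ is now $\hat c$. Every other remaining letter is now $c\hat c$.
\item Substitute $c\mapsto c\#$ for unhatted letters, then delete. Each $c\hat c$ becomes $c$.
\item Substitute $\hat c\mapsto ca$.
\end{enumerate}

We may assume $\Phi=\forall\xi_1\exists\xi_2\cdots\exists\xi_m\,\varphi$, where $m$ is even and $\varphi$ is a conjunction of $\nu$ clauses. Deciding such formulas is PSPACE-complete~\cite{sm}.

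For a partial assignment $\xi\in\{0,1\}^k$, let $B_\xi=(1,e_1)\cdots(\nu,e_\nu)$. The bit $e_j$ records whether $\xi$ already satisfies clause $j$. Let $W_k$ list the binary tree of depth $k$ in postorder. A leaf $\xi$ contributes $B_\xi A_k$, and an inner node of depth $i$ contributes the letter $A_i$. One substitution produces $W_0$.

To pass from $W_k$ to $W_{k+1}$, substitute
\[
(j,e)\mapsto(j,e^0)(j,e^1)',\qquad A_k\mapsto A_{k+1}A_{k+1}A_k,
\]
where $e^\beta$ is the status of clause $j$ after setting $\xi_{k+1}=\beta$. For $j=\nu,\dots,1$, move the letters $(j,0)'$ and $(j,1)'$ to the right by $\nu-j+1$ places. Then remove the primes. Each block $B_\xi A_k$ has become $B_{\xi0}A_{k+1}B_{\xi1}A_{k+1}A_k$, as required.

In $W_m$, erase the letters $(j,1)$, turn the letters $(j,0)$ into $\#$, and delete. The letter $A_m$ of a leaf survives exactly when that leaf satisfies $\varphi$.

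Now, for $k=m,\dots,1$, turn $A_k$ into $\#$ and delete. At that point each surviving $A_k$ is followed by its sibling or its parent. So a parent survives exactly when neither child did. Two such rounds evaluate $\neg\exists\neg\exists=\forall\exists$. Hence $A_0$ survives exactly when $\Phi$ is true. Rename it to $1$.
\end{proof}

\subsection*{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Let $\sigma=2^{-\ell}$, with $\ell\ge1$ chosen below. We use a cascade without sources.

\emph{Step 1: evaluation.} The first stage is banded. It starts at distance $1$ from the band and runs to it with slope $\pm1$, so it carries the message $1$ in the unit $\pm1$. Follow it by the $K$ stages from Lemmas~\ref{lem:sub}--\ref{lem:eval}. Choose the initial sign so that the last unit is positive, and make the last tread's actual width a power of two. The last state makes one upward pulse if $\Phi$ is true and is constant otherwise. In both cases it ends on its leftmost riser.

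Compute $B,T$ as in Lemma~\ref{lem:band} from the bounds on slope words. Multiply all displacements, widths and heights by the largest power of two $\alpha$ with
\[
\alpha(1+4K^3BT)\le\sigma/2 .
\]
Apply Lemma~\ref{lem:band} to the $K$ stages, with $\alpha B$ in place of $B$. The violations of all stages so far sum to at most $\sigma/2$ at all times. The first stage starts with violation $\alpha$. The pulse has height $\delta=2^{-N}$, where $1\le N\le\ell+\mathrm{poly}(|\Phi|)$.

\emph{Step 2: storing the answer.} Add a banded stage with vertical rays at $\pm1$, starting at $1$. It rests while the pulse rises and follows it down. Its final displacement is $-\delta$ if $\Phi$ is true. Otherwise it never moves.

\emph{Step 3: amplification.} Add $N$ groups of three stages, where group $j$ starts at the limit $(-1)^j$. Add one last stage starting at $(-1)^{N+1}$. The total number of stages is $n\le3\ell+\mathrm{poly}(|\Phi|)$. Choose $\ell$ polynomially large so that $8\le n\le4\ell$. Then $\sigma\le2^{-n/4}$.

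Put $\omega=\alpha/(20n^22^{n+2})$. Give the new stages disjoint time windows, all after the stages of Steps 1 and 2 are at rest. The groups come in order. Within a group, the third stage comes first, then the second, then the first. A stage whose window opens at $t_0$ gets a banded staircase with outer treads of heights $\pm c$, where $c=\omega/t_0$, and a window of length $1/c$. Let the windows of the groups be consecutive, and let $t^*$ be the end of the last one. The window of the last stage opens at $2t^*/\sigma$.

Outside its window, a stage follows its input exactly. Within its window its input is constant, and it runs to the band with speed $c$ and rests.

Suppose $\Phi$ is true. By induction and \eqref{eq:marx}, group $j$ receives the displacement $(-1)^j2^{j-1}\delta$ and passes on $(-1)^{j+1}2^j\delta$. No displacement exceeds $1$ in size, so the windows are long enough. After its window a stage moves only inward, by at most $1$, and so stays in the band. It can therefore fail \eqref{eq:stage} only before $t_0$, and its defect is at most $ct_0=\omega$. The last stage has violation $1$ throughout $[t^*,2t^*/\sigma]$.

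If $\Phi$ is false, none of these stages moves, and the whole cascade rests in the band after $t^*$.

\emph{Step 4: realization.} Multiply all heights by $t^*/\sigma$. This speeds up time, taking $t^*$ to $\sigma$, and preserves the defect. Apply Lemma~\ref{lem:real}, with bounds $M,T$ valid in both cases, and with $\mu$ so small that $\mathcal E\le\alpha/(10n)$. Our choice of $\omega$ permits this. We obtain a line feeder whose voltage vector stays within Euclidean distance $\alpha/10$ of the motion, and $\alpha\le d(\bv(0))\le\sigma/2$.

All voltages stay in $[-3,3]$. Multiply the reactances by $R=n\max_i|f_i(\pm3)|/\sigma$ and divide the policy by $R$. The voltages are unchanged, and now $\|\mathbf u\|\le\sigma$. Every parameter has polynomially many bits and was chosen without knowing whether $\Phi$ is true.

If $\Phi$ is false, then $d(\bv(t))\le\sigma$ always, and $d(\bv(t))\le\alpha/10$ for $t\ge\sigma$. This gives the three upper bounds. If $\Phi$ is true, then $d(\bv(t))\ge1/2$ on $[1,2]$, which gives the three lower bounds. For large $n$ each gap exceeds $(2^{n/10})^2$, which proves the inapproximability claims.

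Membership in PSPACE follows from Theorem~\ref{thm:alg}, because the convex function $d$ attains its maximum along $\bw$ at a vertex.
\end{proof}

\section*{Appendix-C: Proof of Theorem~\ref{thm:conp}}

An unsafe instance has a short witness: an unsafe initial condition rounded to polynomially many bits. Proposition~\ref{prop} controls the effect of rounding, and Theorem~\ref{thm:alg} with $\kappa=1$ checks the witness. So the problem is in coNP.

For hardness, take three-element sets $E_1,\dots,E_m$ covering $\{1,\dots,\nu\}$. It is NP-complete to decide whether some two-coloring leaves no $E_j$ monochromatic~\cite{lov}. Our instance will be unsafe if such a coloring exists, and safe otherwise.

\emph{Step 1: sources.} Let $t^*=2m+2$ and $\theta\in[0,1]^\nu$. Use the $\nu+2$ sources
\begin{align*}
\zeta_i&=1+2\sum_{j:\,i\in E_j}(2j+\theta_i-t)^+\qquad(i\le\nu),\\
\zeta_{\nu+1}&=1+20(t^*-t)^+,\\
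\zeta_{\nu+2}&=-1-20(t^*+1-t)^+\\
&\qquad-3\sum_{j}\big[(2j-t)^++(2j+1-t)^+\big].
\end{align*}
Each approaches the band with piecewise constant, nonincreasing speed, so it is the motion of a banded staircase. Changing $\theta_i$ only shifts $\zeta_i$ in time. Thus the staircases do not depend on $\theta$, and the initial states fill a box as $\theta$ varies.

At time $2j+s$, for $1\le j\le m$ and $0<s<1$, the sum $z_0$ has slope
\begin{equation}\label{eq:slot}
3-2\,\big|\{i\in E_j:\theta_i>s\}\big| .
\end{equation}
Its slope is $20$ on $(t^*,t^*+1)$ and zero at all other times.

\emph{Step 2: stages.} Let $h=1/(8m)$. We use four stages, all moving by Rule R.
\begin{itemize}
\item Stage 1 has treads of height $-2$ on $[-2h,0]$ and $2$ on $[0,2h]$, between vertical rays. It starts at $0$.
\item Stage 2 has a tread of height $1/2$ on $[0,h]$, between vertical rays. It starts at $0$.
\item Stages 3 and 4 are banded, with a tread of height $5$ on $[1,\infty)$. They start at $1$ and $1-h/4$.
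\end{itemize}

Suppose a proper coloring exists, and let $\theta\in\{0,1\}^\nu$ encode it. Then \eqref{eq:slot} is always $\pm1$, so no stage moves before $t^*$. From $t^*$ on, $z_1$ has slope $18$, and $z_2$ rises to $h$ with slope $35/2$. Meanwhile $z_3$ has slope $25/2$ and rises by $5h/7$. Stage 4 follows it up to the limit and then has slope $15/2$. It reaches
\[
1+\tfrac35\big(\tfrac57-\tfrac14\big)h>1+h/4 .
\]

Now suppose no proper coloring exists, and take any $\theta$. For each $s$, color $i$ according to whether $\theta_i>s$. Some set is monochromatic, so \eqref{eq:slot} equals $\pm3$ for some $j$. For fixed $j$, the value $-3$ occurs on an initial interval of $(0,1)$ and the value $3$ on a final interval. These $2m$ intervals cover $(0,1)$, so one has length at least $4h$.

If its slope is $3$, then $z_1\le0$ at its start, and $z_1$ crosses $[0,2h]$ with slope $1$. If its slope is $-3$, then $z_1$ reaches $-2h$. After that interval the input slope is at least $-1$ for a full time unit, so $z_1$ crosses $[-2h,0]$ with slope at least $1$. In either case $z_2$ rises at least half as fast as $z_1$ until it reaches $h$, and it does so before $t^*$.

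Before $t^*$ we have $\dot z_1,\dot z_2\le5$. Hence every new maximum of $z_2$ is set with slope at most $5$, and the riser of stage 3 absorbs it. So for all $t$,
\[
z_3(t)=1+z_2(t)-\max_{s\le t}z_2(s)\in[1-h,1],
\]
and $z_4=z_3-h/4$ stays at least $h/4$ inside the band.

\emph{Step 3: realization.} Apply Lemma~\ref{lem:band} to the first two stages. We get a banded cascade with six stages and $n_0=\nu+8$ elements. It satisfies Lemma~\ref{lem:real} with $\omega=0$ and polynomially bounded $M,T\ge1$, uniformly in $\theta$. Choose a polynomially bounded integer $1/\mu$ with
\[
\mathcal E=2^9n_0^2M(1+T)\mu\le h/8 .
\]

Each element operates next to one of the limits $\pm1$. Multiply all heights, and all distances of states and risers from that limit, by $\alpha=\mu/(2n_0MT)$, keeping the zero treads equal to $[-1,1]$. This multiplies $M$ and $\mathcal E$ by $\alpha$.

Now apply Lemma~\ref{lem:real}, and let $j$ be the last bus of the line. If there is no proper coloring, bus $j$ stays in the band for every $\theta$. If there is one, bus $j$ exceeds the limit by at least $\alpha h/8\ge\mu^2$ for some $\theta$. All initial voltages lie in $[-2,2]$. No voltage changes by more than $\alpha(n_0MT+h)/\mu\le1$.

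Every line has an integer value of $2x_{ij}$. Subdivide it into lines with $2x_{ij}=1$. Start the inserted buses at $0$, with the policy $f=\dz$. While such a bus is idle, its change of voltage is a convex combination of the changes at the ends of the original line. So it stays in the band and remains idle, and the other voltages are unaffected.

The number of buses $n$ is polynomial and at least $\mu^{-5}$. Hence $\mu^2\ge1/n$, and the nonzero slopes lie in $[\mu^6,\mu^{-1}]\subseteq[n^{-2},n]$. \hfill$\square$

\section*{Appendix-D: Proof of Theorem~\ref{thm:alg}}

Assume $d(\bv(0))>0$, since otherwise $\bv$ is constant. Let $\bv^*$ be the Euclidean projection of $\bv(0)$ on $S_v$, and let $D=\|\bv(0)-\bv^*\|_L$. The condition number of $X$ is at most $\mathrm{tr}(X)\,\mathrm{tr}(L)\le2n^3\kappa$. With $\rho=\epsilon/(10n^3\kappa)$, it therefore suffices to achieve error $5\rho D$ in the $L$-norm.

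By Proposition~\ref{prop}, at time $T=\mathrm{tr}(L)/(m_0\rho^2)$ the trajectory is within $L$-distance $\rho D$ of a point of $S_v$. That point is an equilibrium, so any two later points of the trajectory are within $2\rho D$ of each other. It remains to reach time $T$ with error $3\rho D$.

Put $\bw_0=\bv(0)$ and
\[
\bw_k=\arg\min_{\bw}\ G(\bw)+\frac{\|\bw-\bw_{k-1}\|_L^2}{2\tau_k}.
\]
Write $G_k=G(\bw_k)$. Start with $\tau_1=\rho^2D^2/G_0$, and double the step after every $N=\lceil\rho^{-2}\rceil$ steps. We have $G_k\le G_{k-1}$ and $\bw_k=\bw_{k-1}-\tau_kXf(\bw_k)$. By convexity,
\[
2\tau_kG_k\le\|\bw_{k-1}-\bv^*\|_L^2-\|\bw_k-\bv^*\|_L^2 ,
\]
so $\sum_k\tau_kG_k\le D^2/2$.

Let $\bw(t)$ be the linear interpolant. During step $k$ we have $f(\bw_k)^\top(\bw_k-\bw)\le0$, and hence
\begin{align*}
\tfrac{d}{dt}\tfrac12\|\bv-\bw\|_L^2
&=f(\bv)^\top(\bw-\bv)+f(\bw_k)^\top(\bv-\bw)\\
&\le G(\bw)-G_k\le G_{k-1}-G_k .
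\end{align*}
Sum by parts and use that $G_k$ is nonincreasing:
\[
\tfrac12\|\bv-\bw\|_L^2\le\tau_1G_0+\sum_{N\mid k}\tau_kG_k\le\rho^2D^2+\frac{D^2}{2N}.
\]
So the error is at most $2\rho D$.

Time $T$ is reached after $N\lceil\log_2(1+T/\tau_1)\rceil$ steps. With one extra variable per linear piece of the policy, each step is a convex quadratic program with rational data. Such programs can be solved exactly in polynomial time~\cite{ktk}.

Round each iterate to $L$-accuracy $\rho D$ divided by the number of steps. The step map is nonexpansive in the $L$-norm, by monotonicity of $f$, so rounding adds at most $\rho D$ in total. Only the current iterate, the step and a counter are stored. This gives both the time bound and the space bound. \hfill$\square$

\end{document}
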